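# Conjugate functions of convex differential inclusions and duality outside finitely many horizons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider an autonomous differential inclusion in $\mathbb R^n$ whose graph is an arbitrary convex set. We prove that for all but at most $\lceil n/2\rceil$ horizons $T$, its trajectories on $[0,T]$, if there are any, are confined to an affine subspace in which the Slater condition holds. This bound is sharp. Outside at most $n+\lfloor n^2/4\rfloor$ horizons we then compute the conjugate function of the reachable mapping. For a quasisuperlinear right-hand side it is, up to closure and jumps at the two ends, the flow of the conjugate function of a face of the graph. For convex problems whose fixed ends lie in the relative interior of the attainable pairs, the inclusion restricted to this subspace gives necessary and sufficient optimality conditions and a dual problem without a gap, again outside finitely many horizons.

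**Key words and phrases:** *Convex differential inclusion, conjugate function, quasisuperlinear mapping, recession cone, Slater condition, duality*

**Math. Subj. Class.:** *Primary: 49N15, 34A60; Secondary: 49K21, 93B03*

---

# 1 Introduction

We study the autonomous convex problem

$$\int_0^T g(x(t),\dot x(t))\,dt\to\inf, \tag{1}$$

$$\dot x(t)\in a(x(t))\ \text{ a.e.},\qquad x(t)\in F,\quad t\in[0,T], \tag{2}$$

$$x(0)=x_0,\qquad x(T)=x_T, \tag{3}$$

over absolutely continuous arcs in $\mathbb R^n$. The set $F$ is closed and convex, and we absorb it into $a$ by putting $a(x)=\emptyset$ for $x\notin F$. The graph $gf\,a$ is assumed nonempty and convex. It need not be closed, and the values of $a$ need not be bounded. The function $g:\mathbb R^{2n}\to(-\infty,+\infty]$ is convex, lower semicontinuous, and finite on $gf\,a$.

Let $E_T$ be the set of pairs $(x(0),x(T))$ over all solutions of (2). It is the graph of the *reachable mapping* $a^T$.

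Mahmudov and Çiçek [1] associate with a convex mapping the function

$$\Omega_a(x^*,y^*)=\inf\{-\langle x,x^*\rangle+\langle y,y^*\rangle:(x,y)\in gf\,a\}$$

and the *conjugate function*

$$a^*(y^*)=\{x^*:(-x^*,y^*)\in(O^+\overline{gf\,a})^*\}.$$

Here $O^+$ is the recession cone and $K^*$ is the cone of linear forms nonnegative on $K$. We have inserted a closure because $E_T$ need not be closed. They call $a$ *quasisuperlinear* if $gf\,a$ is the sum of a compact convex set and a closed convex cone; such sets are also known as Motzkin decomposable [3]. For these mappings, $\Omega_a(x^*,y^*)$ is finite exactly when $x^*\in a^*(y^*)$ [1, Lemma 1.1].

In [1] the conjugate function is not applied to the dynamics. This suggests a question: *is the conjugate function of $a^T$ the flow of the inclusion*

$$-\dot p(t)\in a^*(p(t))\,? \tag{4}$$

Finding $(a^T)^*$ is the same as finding $O^+\overline{E_T}$, and one cannot do this by replacing $gf\,a$ with its recession cone. For the parabola $a(x)=\{y:y\ge x^2\}$ of [1], the resulting inclusion has only the zero solution. Yet

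$$E_T=\{x_0<1/T,\ x_T\ge x_0/(1-Tx_0)\}$$

recedes in a whole quadrant.

In Section 2 we show that, apart from at most $\lceil n/2\rceil$ horizons, the Slater condition holds automatically once the graph is intersected with an affine subspace independent of $t$. Optimality conditions follow for ends in the relative interior $\operatorname{ri}E_T$.

In Section 3 we answer the question outside finitely many horizons. For quasisuperlinear $a$ the answer is affirmative after passing to a face of the graph, allowing jumps at the two ends, and taking a closure. For general $a$ the same formula holds with the domain of $\Omega$ in place of the conjugate function. We also prove a duality theorem with smooth dual arcs.

In Section 4 we show that the exceptional horizons, the face and the quasisuperlinearity cannot simply be omitted. The bound $\lceil n/2\rceil$ is attained. So is the bound $\lfloor n/2\rfloor$ that we obtain for the exceptions under the Slater condition. We do not claim that the general bound $n+\lfloor n^2/4\rfloor$ is sharp.

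The closest earlier answer to the question is that of Aubin, Frankowska and Olech [4]. They describe the dual of the reachable cone by (4) when $gf\,a$ is a closed cone and $a$ is defined everywhere. Processes with smaller domains are studied, in discrete time, in [5]. Duality for convex problems of Bolza goes back to Rockafellar. The assumptions of [6, 7] exclude state constraints. State constraints and arcs of bounded variation are treated in [8–11] under qualification conditions. Much of that work allows time-dependent data. Here autonomy replaces all qualification conditions on the dynamics, at the price of finitely many horizons.

The idea of restoring the Slater condition on a face is the facial reduction of Borwein and Wolkowicz [12]. What is new here is that the reduction does not depend on $t$ and changes only finitely often with $T$. Lemma 1.2 uses the invariant subspace algorithm of linear control theory [13]. Example 4.1 is the dual form of the classical oscillator with one-sided control [14].

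Throughout, cones contain the origin, "smooth" means $C^\infty$, and $jx=(x,\dot x)$. The projection of $\mathbb R^n\times\mathbb R^n$ onto its first factor is written $\operatorname{pr}$.

**Definition 1.1:** Let $G\subset\mathbb R^n\times\mathbb R^n$ be nonempty and convex.

1) A *trajectory* of $G$ is an absolutely continuous arc with $jx(t)\in G$ a.e. For a *smooth trajectory* we require this at every $t$. The set of end pairs of trajectories on $[0,T]$ is $E_T(G)$.

2) A *weak trajectory* on $(0,T)$ is a function $x$ of bounded variation such that
$$\Big(\int\phi x\,dt,\ -\int\dot\phi x\,dt\Big)\in G$$
for every nonnegative $\phi\in C_c^\infty(0,T)$ with $\int\phi=1$.

3) The function $\Omega_G$ is defined like $\Omega_a$, with $G$ in place of $gf\,a$, and
$$D(G)=\{(p,q):\Omega_G(-q,p)>-\infty\}.$$

Thus $D(G)$ is the convex cone of pairs $(p,q)$ for which $\langle x,q\rangle+\langle y,p\rangle$ is bounded below on $G$. For quasisuperlinear $a$, the trajectories of $D(gf\,a)$ are exactly the solutions of (4).

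**Lemma 1.1:** Every trajectory of $G$ is a weak trajectory. The convolution of a weak trajectory with a smooth compactly supported probability density is a smooth trajectory wherever it is defined.

**Proof.** The second statement is immediate from the definition. The first is the standard fact that the mean of a $G$-valued integrable function belongs to $G$, even if $G$ is not closed. Indeed, otherwise some hyperplane through the mean has $G$ on one side. The function then lies in that hyperplane a.e., and induction on the dimension gives a contradiction. $\blacksquare$

**Definition 1.2:** A nonempty affine subspace $V\subset\mathbb R^n\times\mathbb R^n$ is *consistent* if $V\subset X\times(X-X)$, where $X=\operatorname{pr}V$.

Such a subspace has the form

$$V=\{(x,Ax+u):x\in X,\ u\in U\}, \tag{5}$$

where $A:X\to X-X$ is affine and $U\subset X-X$ is a linear subspace. If $V$ is linear, we take $A$ linear. Hence every point of $V$ is a value $jx(0)$ of a smooth trajectory of $V$, and every smooth trajectory on a compact interval extends to one on $\mathbb R$. The subspace $V-V$ is also consistent.

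**Lemma 1.2:** For an affine subspace $L$ put
$$L_0=L,\qquad L_{i+1}=\{(x,y)\in L_i:y\in\operatorname{pr}L_i-\operatorname{pr}L_i\},$$
and let $L^c$ be the set at which this sequence stabilizes.

i) $L^c$ is empty or consistent. It contains every consistent subspace of $L$ and has the same trajectories as $L$.

ii) If $L$ is linear and $v:[0,T]\to D(L^c)$ is smooth, there is a smooth $r:[0,T]\to(\operatorname{pr}L^c)^\perp$ such that $v(t)-jr(t)\in D(L)$ for all $t$.

**Proof.** Statement i) follows by induction, since the velocity of an arc lying in an affine subspace is parallel to that subspace.

For ii), put $Y_i=(\operatorname{pr}L_i)^\perp\subset(\operatorname{pr}L^c)^\perp$. Then

$$D(L_{i+1})=D(L_i)+(Y_i\times\{0\}),\qquad \{0\}\times Y_i\subset D(L_i).$$

A smooth $v$ with values in $D(L_{i+1})$ can therefore be written as $v'+(r_i,0)$, with $v'\in D(L_i)$ and $r_i\in Y_i$ smooth. Then $v-jr_i=v'-(0,\dot r_i)\in D(L_i)$. Descend to $i=0$ and add up the $r_i$. $\blacksquare$

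Below, multipliers of bounded variation are defined on $\mathbb R$ and are constant on $(-\infty,0)$ and on $(T,\infty)$. Their derivatives may have atoms at $0$ and $T$.

**Lemma 1.3:** Let $V$ be a consistent linear subspace, $X=\operatorname{pr}V$, and let $C\subset V$ be a convex cone with $\operatorname{int}_VC\ne\emptyset$. Consider functions $p$ of bounded variation such that

$$\langle x,dp\rangle+\langle y,p\rangle\,dt\ \ge\ 0\quad\text{as a measure on }[0,T],\ \text{ for every }(x,y)\in C. \tag{6}$$

i) Suppose that $\operatorname{int}_VC$ has a smooth trajectory on $[0,T]$, and that $\langle x(T),p_T\rangle\ge\langle x(0),p_0\rangle$ for all trajectories of $C$. Then (6) has a solution with $p(0-)=p_0$ and $p(T+)=p_T$.

ii) Suppose that $\operatorname{int}_VC$ has no smooth trajectory on $[0,T]$. Then (6) has an $X$-valued solution that vanishes outside $[0,T]$ and is not zero a.e.

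**Proof.** In the Banach space of continuous functions $[0,T]\to V$, let $\mathcal C$ be the cone of $C$-valued functions. Let $\mathcal L$ be the subspace of all $jx$ with $x$ a smooth trajectory of $V$. We first find a continuous linear functional $\ell$, nonnegative on $\mathcal C$, such that

$$\ell(jx)=\langle x(T),p_T\rangle-\langle x(0),p_0\rangle\quad\text{on }\mathcal L. \tag{7}$$

In case i) we may assume $p_0,p_T\in X$, since jumps orthogonal to $X$ at the ends do not affect (6). We apply Krein's theorem [15, Ch. V, 5.4]: a positive linear functional on a subspace containing an interior point of the positive cone has a continuous positive extension.

In case ii) put $p_0=p_T=0$. Separating $\mathcal L$ from the nonempty interior of $\mathcal C$ gives a nonzero $\ell$.

In the coordinates (5), the Riesz theorem gives
$$\ell(\xi,A\xi+u)=\int\langle\xi,d\alpha\rangle+\int\langle u,d\beta\rangle,$$
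where the measures $\alpha$ and $\beta$ take values in $X$ and $U$. Solve $dp=d\alpha-A^*p\,dt$ in $X$ on $[0,T]$, with $p(0-)=p_0$. Integration by parts turns (7) into

$$\int\langle u,d\beta\rangle-\int_0^T\langle u,p\rangle\,dt=\langle x(T),p_T-p(T+)\rangle.$$

The smooth control $u$ and the point $x(T)\in X$ can be chosen independently, so both sides vanish. Consequently $p(T+)=p_T$ and

$$\ell(\xi,\eta)=\int_{[0,T]}\langle\xi,dp\rangle+\int_0^T\langle\eta,p\rangle\,dt.$$

Testing with $\phi(t)(x,y)$, where $\phi\ge0$ and $(x,y)\in C$, gives (6). In case ii), $p$ is not zero a.e. because $\ell\ne0$. $\blacksquare$

# 2 Regular horizons and conditions of optimality

**Definition 2.1:** A horizon $T>0$ is *regular* for a convex set $G$ if there is $T'\in(0,T)$ such that either $G$ has no trajectory on $[0,T']$, or some consistent affine subspace $V$ has the following two properties:

a) every trajectory of $G$ on $[0,T']$ is a trajectory of $V$;

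b) some smooth arc $\bar x$ satisfies $j\bar x(t)\in\operatorname{int}_V(G\cap V)$ for all $t\in[0,T]$.

Arcs as in b) are called *strict*. A horizon that is not regular is *singular*.

By autonomy, a) holds on all longer intervals too. Adding small smooth trajectories of $V-V$ to $\bar x$ shows that $V$ is the affine hull of the values $jx(t)$ of the smooth trajectories of $G$ on $[0,T]$. Thus $V$ is unique, and we write

$$V_T=V,\qquad G_T=G\cap V_T,\qquad Q_T=\overline{\operatorname{pr}G_T}.$$

A strict arc extends slightly beyond $[0,T]$. So all nearby horizons are regular with the same subspace. On an interval of regular horizons, therefore, either $G_T$ is constant or there are no trajectories.

**Theorem 2.1:** A convex cone in $\mathbb R^n\times\mathbb R^n$ has at most $\lfloor n/2\rfloor$ singular horizons. An arbitrary convex set has at most $\lceil n/2\rceil$.

**Proof.** Let $C$ be a convex cone.

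*Step 1: the span of the trajectories does not depend on time.* Let $\mathcal S_T$ consist of the smooth trajectories of $C$ that are defined on some open interval containing $[0,T]$. This class is closed under sums and nonnegative multiples. For $t\in[0,T]$ put

$$W(t)=\operatorname{span}\{jx(t):x\in\mathcal S_T\},\qquad O(t)=\operatorname{int}_{W(t)}(C\cap W(t)).$$

Sufficiently small shifts of any $x\in\mathcal S_T$ remain in $\mathcal S_T$. Hence

$$jx(s)\in W(t)\quad\text{for all } s \text{ in a neighbourhood of } t \text{ depending on } x. \tag{8}$$

In particular $\dot x(t)\in\operatorname{pr}W(t)$, so $W(t)$ is consistent. The values $jx(t)$ form a convex cone spanning $W(t)$, so we can choose $x^t\in\mathcal S_T$ with $jx^t(t)\in O(t)$.

By (8) there is $\delta\in(0,T)$ such that $jx^0(s)\in O(0)$ for $|s|\le\delta$. Take any $x\in\mathcal S_T$ and $0<h<\delta$. Near $0$ the arc $x$ is a trajectory of $W(0)$. We may therefore redefine it for $t<0$ so that it remains smooth and $jx(t)\in W(0)$ for all $t\le0$. This extension need not respect $C$. Put

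$$y(t)=x^0(t)+\eta\,x(t-h),\qquad\eta>0.$$

For $t\ge h$ both summands are trajectories of $C$. For $-\delta\le t\le h$, the point $jx^0(t)$ ranges over a compact subset of $O(0)$, while $jx(t-h)$ is bounded in $W(0)$. Thus $y\in\mathcal S_T$ for small $\eta$, and

$$jx(t-h)=\eta^{-1}\big(jy(t)-jx^0(t)\big)\in W(t),\qquad h\le t\le T.$$

Hence $W(t-h)\subset W(t)$. Since $\delta$ depends on neither $x$ nor $t$, the family $W(\cdot)$ is nondecreasing. The symmetric argument at the right end shows that it is nonincreasing. Denote its constant value by $W_T$.

By compactness of $[0,T]$, a finite sum $\bar x$ of the arcs $x^t$ satisfies

$$j\bar x(t)\in\operatorname{int}_{W_T}(C\cap W_T)\quad\text{on a neighbourhood of }[0,T]. \tag{9}$$

*Step 2: singular horizons are jumps of $W_T$.* The subspace $W_T$ is nonincreasing in $T$. Suppose that $W_{T''}=W_T$ for some $T''<T$, and choose $T'\in(T'',T)$.

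Let $x$ be a trajectory of $C$ on $[0,T']$. By Lemma 1.1, its fine mollifications are smooth trajectories on open intervals longer than $T''$. By autonomy and Step 1 they are trajectories of $W_{T''}$. In the limit, $jx(t)\in W_T$ a.e. Together with (9), this shows that $T$ is regular.

*Step 3: each jump costs two state dimensions.* Let $T$ be singular. Let $W^-$ be the common value of $W_{T''}$ for $T''<T$ close to $T$, and put

$$W^+=W_T,\qquad X^\pm=\operatorname{pr}W^\pm,\qquad C^-=C\cap W^-.$$

By Step 2, $W^+\subsetneq W^-$. The set $\operatorname{int}_{W^-}C^-$ is nonempty but has no smooth trajectory on $[0,T]$. Otherwise that trajectory and its small perturbations would extend to members of $\mathcal S_T$, giving $W^+=W^-$.

Apply Lemma 1.3 ii) and mollify. For small $\varepsilon$ we obtain a smooth nonzero $p:\mathbb R\to X^-$, supported in $[-\varepsilon,T+\varepsilon]$, such that

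$$\langle x,\dot p(t)\rangle+\langle y,p(t)\rangle\ge0\qquad\text{for }(x,y)\in C^-,\ t\in\mathbb R. \tag{10}$$

Take $\varepsilon$ so small that (9) holds on $[-\varepsilon,T+\varepsilon]$. On this interval $\langle\bar x,p\rangle$ is nondecreasing and vanishes at both ends, so it is zero. Thus the linear form (10) vanishes at the interior point $j\bar x(t)$ of $C\cap W^+$, and hence on all of $W^+$. It follows that $\langle x,p\rangle\equiv0$ for every smooth trajectory $x$ of $W^+$ on $\mathbb R$. Therefore $p(t)\perp X^+$ for all $t$.

Suppose that $\dim X^--\dim X^+\le1$. Then $p=\phi e$, where $0\ne e\in X^-$ and $\phi$ is a nonzero scalar function with compact support. Choose $(x,y)\in C^-$ with $\alpha=\langle x,e\rangle\ne0$, and put $\beta=\langle y,e\rangle$. By (10), the function $\alpha\phi(t)\exp(\beta t/\alpha)$ is nondecreasing, which is impossible.

So $\dim\operatorname{pr}W_T$ drops by at least two at each singular horizon. This proves the first assertion.

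*Step 4: convex sets.* For a convex set $G$ consider the cone

$$\widehat G=\{\lambda((x,1),(y,0)):\lambda\ge0,\ (x,y)\in G\}. \tag{11}$$

Its nonzero trajectories are the arcs $\lambda(x(t),1)$, where $\lambda>0$ and $x$ is a trajectory of $G$. It has at most $\lfloor(n+1)/2\rfloor=\lceil n/2\rceil$ singular horizons.

Let $T$ be regular for $\widehat G$, with subspace $W$ and shorter horizon $T'$. If $W=\{0\}$, then $G$ has no trajectory on $[0,T']$. Otherwise a strict arc is nonzero, because $\widehat G$ contains no line, and we normalize it to $(\bar x,1)$. Put
$$V=\{(x,y):((x,1),(y,0))\in W\}.$$
The last coordinate vanishes on $W$, so the consistency of $W$ implies that of $V$. Then $V$ and $\bar x$ satisfy Definition 2.1. $\blacksquare$

**Theorem 2.2:** Let $T$ be regular for $G$. For every weak trajectory $x$ on $(0,T)$, the pair $(x(0+),x(T-))$ is a limit of end pairs of strict arcs. Every point of $\operatorname{ri}E_T(G)$ is the end pair of a strict arc.

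**Proof.** Fix a smooth probability density $\rho$ with compact support in $(0,1)$, and put

$$x^\pm(t)=\int\rho(s)\,x(t\pm\varepsilon s)\,ds.$$

These are smooth trajectories of $G$ on $[0,T-\varepsilon]$ and $[\varepsilon,T]$, respectively. For small $\varepsilon$ they are trajectories of $V_T$, so $\dot x^\pm=Ax^\pm+u^\pm$ in the notation (5).

Fix a smooth $\chi:[0,T]\to[0,1]$ equal to $1$ on $[0,T/3]$ and to $0$ on $[2T/3,T]$. Put

$$\xi=\chi x^++(1-\chi)x^-,\qquad u=\chi u^++(1-\chi)u^-.$$

Then $(\xi,A\xi+u)\in G_T$ and $\dot\xi=A\xi+u+\dot\chi\,(x^+-x^-)$. The last term tends to zero in $L^1$ as $\varepsilon\to0$.

Let $y$ solve $\dot y=Ay+u$ with $y(0)=\xi(0)$. By Gronwall's inequality, $y-\xi\to0$ uniformly. So the function
$$e=jy-(\xi,A\xi+u)=(y-\xi,\ Ay-A\xi),$$
which takes values in $V_T-V_T$, tends to zero uniformly.

Let $\bar x$ be strict and $0<\eta<1$. Then

$$j\big((1-\eta)y+\eta\bar x\big)=(1-\eta)(\xi,A\xi+u)+\eta\Big(j\bar x+\frac{1-\eta}{\eta}\,e\Big).$$

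For small $\varepsilon$ this lies in $\operatorname{int}_{V_T}G_T$, so $(1-\eta)y+\eta\bar x$ is strict. Since $\xi(0)\to x(0+)$ and $\xi(T)\to x(T-)$, the first assertion follows on letting $\varepsilon\to0$ and then $\eta\to0$.

The end pairs of strict arcs thus form a dense convex subset of $E_T(G)$. Such a subset contains the relative interior [2, Theorem 6.3]. $\blacksquare$

For a finite convex function $f$ on $G$ define

$$G^f=\{((x,z),(y,\zeta)):(x,y)\in G,\ z\in\mathbb R,\ \zeta\ge f(x,y)\}.$$

**Lemma 2.1:** Let $T$ be regular for $G$, and let $E_T(G)\neq\emptyset$.

i) $T$ is regular for $G^f$, and $(G^f)_T=(G_T)^f$. If $(x,z)$ is strict for $G^f$, then $x$ is strict for $G$.

ii) Suppose that $\langle x(T),p_T\rangle-\langle x(0),p_0\rangle\ge c$ for all trajectories of $G$. Then there are functions $p$ and $\sigma$ of bounded variation with $(p,\sigma)(0-)=(p_0,c)$ and $(p,\sigma)(T+)=(p_T,0)$ such that

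$$\langle x,dp\rangle+\langle y,p\rangle\,dt+d\sigma\ge0\quad\text{on }[0,T],\ \text{ for every }(x,y)\in G_T. \tag{12}$$

**Proof.** For i), use the subspace in which $(x,y)\in V_T$ and $z,\zeta$ are free. The function $f$ is continuous on $\operatorname{int}_{V_T}G_T$, so $(\bar x(t),Mt)$ is strict for large $M$. The last claim holds because the projection onto $V_T$ is open.

For ii), the cone $\widehat{G_T}$ of (11) has a consistent span, and $j(\bar x,1)$ stays in its relative interior. Apply Lemma 1.3 i) with the end values $(p_0,c)$ and $(p_T,0)$. $\blacksquare$

From now on $G=gf\,a$, and $v_T(x_0,x_T)$ is the infimum in (1)–(3). The function $v_T$ is convex. If $T$ is regular, strict arcs have finite cost, so Theorem 2.2 gives $\operatorname{ri}\operatorname{dom}v_T=\operatorname{ri}E_T$. At any point of this set where $v_T$ is finite, it is subdifferentiable and continuous relative to $\operatorname{aff}E_T$ [2, Theorems 7.2, 10.1, 23.4].

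**Theorem 2.3:** Let $T$ be regular for $gf\,a$, and let $(x_0,x_T)\in\operatorname{ri}E_T$. A solution $\tilde x$ of (2), (3) is optimal if and only if there is a function $p$ of bounded variation, with $dp=\dot p\,dt+\theta\,d\nu$ and $\nu\ge0$ singular, such that

1) for a.e. $t$, the point $j\tilde x(t)$ minimizes $g(x,y)+\langle x,\dot p(t)\rangle+\langle y,p(t)\rangle$ over $G_T$;

2) for $\nu$-a.e. $t$, the point $\tilde x(t)$ minimizes $\langle x,\theta(t)\rangle$ over $Q_T$.

**Proof.** Any competitor $x$ is a trajectory of $G_T$ and stays in $Q_T$. Compare it with $\tilde x$ in 1) and 2), integrate, and use $\int_{[0,T]}d\langle x-\tilde x,p\rangle=0$. This proves sufficiency.

Conversely, let $\tilde x$ be optimal. Then $v_T(x_0,x_T)$ is finite, and we choose $(p_0,-p_T)\in\partial v_T(x_0,x_T)$. Every trajectory $(x,z)$ of $G^g$ satisfies

$$\langle x(T),p_T\rangle+z(T)-\langle x(0),p_0\rangle-z(0)\ \ge\ c:=v_T(x_0,x_T)+\langle x_T,p_T\rangle-\langle x_0,p_0\rangle.$$

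Apply Lemma 2.1 to $G^g$. Since $z$ is unrestricted, its multiplier is constant, and so equals $1$. Thus

$$\langle x,dp\rangle+(\langle y,p\rangle+\zeta)\,dt+d\sigma\ge0\qquad\text{whenever }(x,y)\in G_T,\ \zeta\ge g(x,y).$$

Write $dp=\dot p\,dt+\theta\,d\nu$ and $d\sigma=\dot\sigma\,dt+\kappa\,d\nu$ with a common singular measure $\nu\ge0$. Using a countable dense set of triples $(x,y,\zeta)$, we obtain

$$g(x,y)+\langle x,\dot p\rangle+\langle y,p\rangle+\dot\sigma\ge0\ \text{ on }G_T\quad\text{for a.e. }t,$$

$$\langle x,\theta\rangle+\kappa\ge0\ \text{ on }Q_T\quad\text{for }\nu\text{-a.e. }t.$$

Substitute $\tilde x$, integrate against $dt$ and $d\nu$ respectively, and add. The sum is
$$v_T(x_0,x_T)+\langle x_T,p_T\rangle-\langle x_0,p_0\rangle-c=0.$$
So both inequalities are equalities along $\tilde x$, which gives 1) and 2). $\blacksquare$

**Remark 2.3.1:** For a finite $g=g(x)$, condition 1) is the locally conjugate inclusion of [1, Section 2] for the mapping with graph $G_T$. At atoms, condition 2) is the corresponding jump condition.

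# 3 Duality

For a regular horizon with $E_T\ne\emptyset$, put $\Omega_T=\Omega_{G_T}$ and $D_T=D(G_T)$. The cone $D_T$ need not be closed, but Section 2 applies to it. Along a strict arc $p$ of $D_T$ the function $\Omega_T(-\dot p,p)$ is finite and continuous.

Call $T$ *exceptional* for $a$ if it is singular for $G$, or if it is regular for $G$ with $E_T\neq\emptyset$ and is singular for $D_T$. Call $T$ a *Slater horizon* if $\operatorname{ri}G$ has a smooth trajectory on $[0,T]$.

**Lemma 3.1:** There are at most $n+\lfloor n^2/4\rfloor$ exceptional horizons. At most $\lfloor n/2\rfloor$ Slater horizons are exceptional.

**Proof.** The regular horizons of $G$ form at most $\lceil n/2\rceil+1$ intervals. On each interval with trajectories, $D_T$ is a fixed cone. By Theorem 2.1 the total number of exceptional horizons is at most

$$\lceil n/2\rceil+(\lceil n/2\rceil+1)\lfloor n/2\rfloor=n+\lfloor n^2/4\rfloor.$$

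By Lemma 1.2 i), every Slater horizon is regular, with $V_T=(\operatorname{aff}G)^c$. Hence $D_T$ is the same cone for all Slater horizons. $\blacksquare$

**Theorem 3.1:** Let $T$ be nonexceptional and $E_T\ne\emptyset$. Then $\overline{E_T}$ consists of the pairs $(x_0,x_T)\in Q_T\times Q_T$ such that

$$\langle x_T,p(T)\rangle-\langle x_0,p(0)\rangle\ \ge\ \int_0^T\Omega_T(-\dot p(t),p(t))\,dt \tag{13}$$

for every strict arc $p$ of $D_T$.

**Proof.** Integrating $d\langle x,p\rangle$ along a trajectory shows that (13) holds on $E_T$ for every smooth $p$. Also $E_T\subset Q_T\times Q_T$. Both conditions pass to the closure.

Now let $(x_0,x_T)\in Q_T\times Q_T$ lie outside $\overline{E_T}$. By separation there are $p_0,p_T,c$ such that every trajectory satisfies

$$\langle x(T),p_T\rangle-\langle x(0),p_0\rangle\ge c>\langle x_T,p_T\rangle-\langle x_0,p_0\rangle.$$

Take $(p,\sigma)$ from Lemma 2.1 ii). The atoms of (12) at $0$ and $T$ give

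$$\langle x_0,p(0+)-p_0\rangle+\sigma(0+)-c\ge0,\qquad\langle x_T,p_T-p(T-)\rangle-\sigma(T-)\ge0.$$

Therefore

$$\langle x_T,p(T-)\rangle-\langle x_0,p(0+)\rangle<\sigma(0+)-\sigma(T-). \tag{14}$$

Put $f(p,q)=-\Omega_T(-q,p)$, a finite convex function on $D_T$. Testing (12) inside $(0,T)$ shows that $(p,\sigma)$ is a weak trajectory of $(D_T)^f$. By Lemma 2.1 i), $T$ is regular for this set. Theorem 2.2 therefore lets us replace $(p,\sigma)$ by a strict arc while keeping (14).

For the new arc, $p$ is strict for $D_T$ and $-\dot\sigma\le\Omega_T(-\dot p,p)$. Hence (13) fails for this $p$. $\blacksquare$

**Remark 3.1.1:** It follows that $T\mapsto\overline{E_T}$ is continuous, in the sense of Painlevé and Kuratowski, at every nonexceptional horizon. Indeed, strict arcs of $G$ and of $D_T$ extend past $T$, and trajectories on nearby horizons lie in $G_T$. Theorem 2.2 then gives inner semicontinuity, and (13) gives outer semicontinuity. If $E_T$ is empty, so are the sets for nearby horizons.

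We can now answer the question of the Introduction.

**Theorem 3.2:** Let $T$ be nonexceptional and $E_T\ne\emptyset$. Let $b$ be the mapping whose graph is the smallest face of $gf\,a$ containing $G_T$, and put $N=(O^+Q_T)^*$. Then

$$\{(p_0,p_T):p_0\in(a^T)^*(p_T)\}=\overline{\{(p(0)-q_0,\ p(T)+q_T)\}}, \tag{15}$$

where $q_0,q_T$ range over $N$, and $p$ ranges over the absolutely continuous arcs satisfying

$$\Omega_b(-\dot p(t),p(t))>-\infty\quad\text{a.e. on }[0,T]. \tag{16}$$

If $a$ is quasisuperlinear, then (16) is the inclusion $-\dot p\in b^*(p)$. If $T$ is a Slater horizon, then $b=a$.

Note that (16) requires no integrability of $\Omega_b(-\dot p,p)$.

**Proof.** The recession cone of a nonempty intersection of closed convex sets is the intersection of their recession cones [2, Corollary 8.3.3]. By Theorem 3.1, the cone $O^+\overline{E_T}$ therefore consists of the pairs $(\xi_0,\xi_T)\in O^+Q_T\times O^+Q_T$ such that

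$$\langle\xi_T,p(T)\rangle\ge\langle\xi_0,p(0)\rangle\quad\text{for all strict arcs } p \text{ of } D_T.$$

The bipolar theorem gives (15) with $p$ ranging over these strict arcs. By Theorem 2.2, the right side does not change if $p$ ranges over all trajectories of $D_T$.

Write $\Phi=gf\,b$. The arcs (16) are the trajectories of $D(\Phi)$, and $D(\Phi)\subset D_T$. Put $X_0=\operatorname{pr}(V_T-V_T)$. Since $O^+Q_T\subset X_0$, we have $X_0^\perp\subset N\cap(-N)$. It therefore suffices to show that each strict arc $p$ of $D_T$ differs from a trajectory of $D(\Phi)$ by an $X_0^\perp$-valued function.

We have $G_T=\Phi\cap V_T$ and $\operatorname{ri}G_T\subset\operatorname{ri}\Phi$ [2, Theorems 18.1, 18.2]. When relative interiors meet, the support function of an intersection is the exact infimal convolution of the support functions [2, Corollary 16.4.1]. Hence

$$D_T=D(\Phi)+D(V_T-V_T). \tag{17}$$

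Since $p$ is strict, locally in $t$ the point $jp(t)$ lies in a simplex with vertices in $D_T$ and has smooth barycentric coordinates. Decompose the vertices by (17) and use a partition of unity. This gives

$$jp=k+v,\qquad k(t)\in D(\Phi),\quad v(t)\in D(V_T-V_T),$$

with $k$ and $v$ smooth.

Let $L=\operatorname{aff}\Phi-\operatorname{aff}\Phi$. We claim that $L^c=V_T-V_T$. The inclusion $\supset$ follows from Lemma 1.2 i). Conversely, let $w$ be a smooth trajectory of $L^c$, and let $\bar x$ be strict for $G$. Since $j\bar x$ stays in $\operatorname{ri}\Phi$, the arc $\bar x+\eta w$ is a trajectory of $G$ on $[0,T]$ for small $\eta$. It is therefore a trajectory of $V_T$, so $jw\in V_T-V_T$. This proves the claim.

Lemma 1.2 ii) now gives a smooth $r$ with values in $X_0^\perp$ such that $v-jr\in D(L)$. Then

$$j(p-r)=k+(v-jr)\in D(\Phi)+D(L)=D(\Phi).$$

This proves (15).

Next suppose that $G=M+K$, with $M$ compact and convex and $K$ a closed convex cone. Let $M'$ and $K'$ consist of the summands that occur in decompositions of points of $\Phi$. They are faces of $M$ and $K$, so $M'$ is compact and $K'$ is a closed cone.

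If $m+k$ and $m'+k'$ lie in $\Phi$, their midpoint is also the midpoint of $m+k'$ and $m'+k$. Hence $m+k'\in\Phi$, and so $\Phi=M'+K'$. Thus $b$ is quasisuperlinear, and (16) reads $-\dot p\in b^*(p)$.

Finally, at a Slater horizon $G_T$ meets $\operatorname{ri}G$, so $\Phi=G$. $\blacksquare$

To form the dual of (1)–(3), put

$$\Omega^g_T(x^*,y^*)=\inf\{g(x,y)-\langle x,x^*\rangle+\langle y,y^*\rangle:(x,y)\in G_T\}.$$

For a finite $g=g(x)$, Fenchel's theorem gives
$$\Omega_T^g(x^*,y^*)=\max_{u^*}\{\Omega_T(x^*-u^*,y^*)-g^*(u^*)\}.$$
So the problem below is a dual of the kind considered in [1, (21)], formed for $G_T$.

**Theorem 3.3:** Put $m=\lceil n/2\rceil$. Outside a set of at most $m(m+2)$ horizons, which depends only on $a$ and $g$, every $(x_0,x_T)\in\operatorname{ri}E_T$ satisfies

$$v_T(x_0,x_T)=\sup_{p\in C^\infty}\Big\{\langle x_0,p(0)\rangle-\langle x_T,p(T)\rangle+\int_0^T\Omega_T^g(-\dot p,p)\,dt\Big\}. \tag{18}$$

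The common value may be $-\infty$.

**Proof.** Exclude the singular horizons of $G$. On each of the at most $m+1$ remaining intervals that has trajectories, exclude also the singular horizons of the fixed cone $D((G_T)^g)$. This cone has at most $\lfloor(n+1)/2\rfloor=m$ of them. In total, at most $m(m+2)$ horizons are removed.

The inequality $\ge$ in (18) follows by integrating $d\langle x,p\rangle$ along trajectories.

For the converse, take a real $\gamma<v_T(x_0,x_T)$. By the relative continuity of $v_T$, the point $((x_0,0),(x_T,\gamma))$ lies outside $\overline{E_T(G^g)}$. Both of its components lie in $Q_T\times\mathbb R$. Theorem 3.1, applied to $G^g$, gives a strict arc $(p,\mu)$ for which the corresponding inequality (13) fails.

The integrand in that inequality is finite, which forces $\mu$ to be a nonnegative constant. If $\mu=0$, then (13) for $G$ would fail at $(x_0,x_T)\in E_T$, which is impossible. So we may normalize $\mu=1$. The violated inequality then says that the expression in braces in (18) exceeds $\gamma$. $\blacksquare$

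# 4 Examples about the exceptional horizons and the hypotheses

**Example 4.1: The bounds of Theorem 2.1 are attained.** For $k=1,\dots,\lfloor n/2\rfloor$ consider the planar system

$$\dot x_1=-kx_2,\qquad\dot x_2=kx_1,\qquad x_2\ge0.$$

For $T<\pi/k$ it has trajectories with $x_2>0$ throughout. For $T>\pi/k$ it has only the zero trajectory. In the product of these systems $V_T$ changes at each $\pi/k$, so each $\pi/k$ is singular.

For odd $n$, append $\dot x_n=0$ to obtain a cone in dimension $n$. Alternatively, append $\dot x_n=1$, $0\le x_n\le4$, to obtain a convex set with the additional singular horizon $4$.

**Example 4.2: Exceptions occur for polyhedral cones, even under the Slater condition.** Let $gf\,a\subset\mathbb R^4\times\mathbb R^4$ be given by

$$x_4\ge0,\qquad y_4=-x_3,\qquad y_1+x_2\ge0,\qquad y_1+y_3+2x_2\ge|y_2|.$$

The arc $(t,0,0,1)$ shows that every $T$ is a Slater horizon. Here $G_T=G$ and $Q_T=\{x_4\ge0\}$. The inclusion (4) reads

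$$\dot p_1=0,\quad\dot p_2=p_1+p_3,\quad\dot p_3=p_4,\quad\dot p_4\ge0,\quad|p_2|\le p_3\le p_1.$$

A nonzero solution can be normalized by $p_1=1$. Then $|p_2|\le1$ and $\dot p_2\ge1+|p_2|$, so $T\le2\ln2$.

At $T=2\ln2$, the component $p_2$ must run from $-1$ to $1$ with $p_3=|p_2|$. Then $p_4=p_2+\operatorname{sgn}p_2$ jumps upward at the midpoint. So the only absolutely continuous solution of (4) is zero.

However, $x_4\ge0$, so the arc with the jump satisfies $d\langle x,p\rangle\ge0$ along every trajectory. This gives the valid inequality

$$\langle x(T),(1,1,1,2)\rangle\ge\langle x(0),(1,-1,1,-2)\rangle.$$

Thus the conclusions of Theorems 3.1 and 3.2 both fail at $T=2\ln2$.

**Example 4.3: Formula (15) can fail at $\lfloor n/2\rfloor$ Slater horizons.** Put

$$\Delta=\{(s,v):s\ge0,\ 1+s^2\le v\le2\},\qquad h(s,v)=\frac{s^3}{(v-1)^2},\qquad h(0,1)=0.$$

The function $h$ is a perspective of $s^3$. It is finite, convex and lower semicontinuous on $\Delta$. Define a mapping on $\mathbb R^2$ by

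$$a(x)=\{y:y_1+sy_2+vx_2+h(s,v)\ge0\ \text{ for all }(s,v)\in\Delta\}.$$

The arc $(t,0)$ shows that every $T$ is a Slater horizon. Here $G_T=G$ and $Q_T=\mathbb R^2$. By the Fenchel–Moreau theorem,

$$D(G)=\{\mu((1,s),(0,v)):\mu\ge0,\ (s,v)\in\Delta\},$$

and $\Omega_a(-q,p)=-\mu h(s,v)$ at these points $(p,q)$. At $T=\pi/4$, the constraints $0\le s\le1$ and $\dot s\ge1+s^2$ force $s=\tan t$. This arc does satisfy (16), so the right side of (15) is not $\{0\}$.

We claim that $\overline{E_{\pi/4}}=\mathbb R^4$, so that the left side of (15) is $\{0\}$. Otherwise Lemma 2.1 ii) gives $(p,\sigma)$ with $(p_0,p_T)\ne0$. Since $Q_T=\mathbb R^2$, the function $p$ has no jumps at the ends.

The mollifications of $p$ are trajectories of $D(G)$. Hence $p=\mu(1,s)$ with $\mu>0$, where $s$ is Lipschitz and $(s,\dot s)\in\Delta$ a.e. So $s=\tan t$. Mollifying (12) gives $\dot\sigma^\varepsilon\ge\mu h(s^\varepsilon,\dot s^\varepsilon)$. By Fatou's lemma,

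$$\sigma(T-)-\sigma(0+)\ge\mu\int_0^{\pi/4}\cot t\,dt=+\infty,$$

which is a contradiction.

Now take the product of the mappings $ka$, $k=1,\dots,\lfloor n/2\rfloor$, and append $\dot x_n=0$ if $n$ is odd. Both sides of (15) split as products, so the formula fails at every horizon $\pi/(4k)$.

**Example 4.4: Without quasisuperlinearity, (16) cannot in general be replaced by (4).** On $\mathbb R^3$ let

$$a(x)=\{y:y_2\ge y_1^2+x_3\}.$$

Every $T$ is a Slater horizon. We have $E_T=\mathbb R^6$, because $x_3$ can have prescribed ends and an arbitrarily negative integral. So the left side of (15) is $\{0\}$. But $y_1=0$ on $O^+gf\,a$, and therefore $p\equiv(1,0,0)$ solves (4) on every interval.

**Example 4.5: The face cannot be omitted.** Let $gf\,a\subset\mathbb R^4\times\mathbb R^4$ be the closed convex cone

$$x_2\ge0,\qquad x_3\ge0,\qquad y_1^2\le x_2x_3,\qquad x_4=0,\qquad y_4=x_3.$$

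Along every trajectory $x_3=0$, so $x_1$ is constant. Thus $e_1\in(a^T)^*(e_1)$, where $e_1=(1,0,0,0)$.

Since $y_2$ is free, every solution of (4) has $p_2\equiv0$. Test (4) at the points $x=(0,1/\varepsilon,\varepsilon,0)$, $y=(\pm1,0,0,\varepsilon)$. This gives $\varepsilon(\dot p_3+p_4)\pm p_1\ge0$ for all $\varepsilon>0$, so $p_1\equiv0$. The elements of $N$ also have zero first coordinate, because $Q_T$ contains the first coordinate axis. Hence (15), with $a$ in place of $b$, fails at every horizon.
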